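# A Short Convergence Analysis of Gaussian Process Based Search for Continuous Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GPS-C algorithm of Wang, Hong, Jiang and Shen solves continuous optimization via simulation problems by sampling adaptively from a Gaussian process surrogate. Its authors prove global convergence and a rate of $\widetilde O_p(n^{-1/(d+2)})$. We derive both results from one elementary inequality. Because the surrogate is a posterior median, it is essentially as accurate as any other estimator, so it suffices to analyze a local average, which takes one Chernoff bound. The resulting rate is uniform over the feasible region and has a smaller logarithmic factor. Like the original, this argument matches the scale of the prior to the user's guess of the noise variance. A second short argument proves the rate theorem for every prior scale, and improves the rate to $n^{-1/2+\eta}$ for every $\eta>0$.

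KEYWORDS: continuous optimization via simulation; random search; Gaussian process regression; posterior median; rate of convergence.

## 1 Introduction

In continuous optimization via simulation (COvS), one maximizes a function that can be observed only through noisy experiments. A random search algorithm must decide where to sample and how to estimate the objective. The GPS-C algorithm of Wang et al. (2021) uses one Gaussian process surrogate for both tasks and simulates each solution once. Their Theorems 1 and 2 give global convergence, and their Theorem 3 gives the rate. The journal version (Wang et al. 2025) reports the same exponent for known heteroscedastic noise. We have consulted only its abstract, and our numbered references are to the preprint.

Earlier analyses of single-observation search follow two lines. The first estimates the objective by a *local average* (Devroye 1978, Baumert and Smith 2002, Kiatsupaibul et al. 2018). Such averages are easy to analyze, and $(\log n/n)^{1/(d+2)}$ is the classical uniform rate for Lipschitz regression (Stone 1982). GPS-C, however, does not use them.

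The second line bounds the *conditional variance* of a Gaussian process. Wang et al. (2021) take this route in eleven lemmas and two propositions. They count design points in shrinking balls, and they invoke an external variance bound, the uniform convergence result of Bect et al. (2019) and the Borell-TIS inequality. Lederer et al. (2021) also bound the variance by counting nearby points, and Salgia et al. (2023) treat independent random designs. Kim et al. (2026) obtain a rate close to $n^{-1/2}$ for the Gaussian kernel under random exploration. Their objective lies in the reproducing kernel Hilbert space, which almost surely excludes the sample paths considered here.

In this paper we transfer the guarantee of the first line to the surrogate. If a posterior median is far from some other estimator, then with conditional probability at least one half, so is the objective. This observation and a Chernoff bound give Proposition 1, and the three theorems follow by choosing a radius. The proof never examines the conditional variance and needs none of the tools just listed.

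The underlying ideas are classical. Doob (1949) showed that Bayes estimators inherit consistency from other estimators, and our Lemma 1 adapts the proof of Lévy's maximal inequality with conditional medians (Loève 1978). What we contribute is their use to bypass the variance analysis.

One point of interpretation needs care. Wang et al. (2021) handle the unknown noise variance by computing probabilities under a rescaled prior, and our Theorems 1–3 use the same prior. Their rate theorem can also be read without this rescaling, so Theorem 4 proves it for every scale, using standard tools of sequential regression. For general correlation functions we claim global convergence only under the rescaled prior, which is the case their proof covers.

Section 2 sets up the problem and the algorithm. Section 3 proves global convergence, Section 4 proves the rate, and Section 5 concludes. Appendix A proves two auxiliary lemmas.

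## 2 The Problem and the GPS-C Algorithm

We seek $g^*=\max_{x\in\mathcal X}g(x)$, and write $\mathcal X^*$ for the set of maximizers. The $i$th experiment is run at $x_i$ and returns $G_i=g(x_i)+\varepsilon_i$. Let $\mathcal F_n$ be the $\sigma$-field generated by $(x_i,G_i)_{i\le n}$, and let $\mathcal G_n$ be generated by $\mathcal F_n$ and $g$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and equal to the closure of its interior, and $g$ is continuous on it.

**Assumption 2.** Given $\mathcal G_{i-1}$ and $x_i$, the noise $\varepsilon_i$ is $\mathcal N(0,\lambda^2)$, where $\lambda>0$ is unknown.

We write $\nu$ for volume, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\mathcal S(z,h)$ for the open ball with center $z$ and radius $h$. Fix a dense sequence $z_1,z_2,\ldots$ in $\mathcal X$ and put $\|u\|=\sup_j|u(z_j)|$. For continuous $u$ this is the uniform norm on $\mathcal X$.

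### 2.1 Gaussian Process Regression

The user chooses a mean function $\mu_0$, a correlation function $\rho$, a variance $\tau^2>0$ and a guess $\tilde\lambda^2>0$ of the noise variance.

**Assumption 3.** The functions $\mu_0$ and $\rho$ are continuous, and $g_0=g-\mu_0$ is a centered Gaussian process with covariance $\sigma^2\rho(x-x')$, where $\sigma>0$.

Wang et al. (2021) impose further conditions on $\rho$. We need only one consequence of them, continuity of the paths, which is part of Assumption 1.

Put $t=\tilde\lambda^2/\tau^2$, $X^n=(x_1,\ldots,x_n)$ and $y_i=G_i-\mu_0(x_i)$. The surrogate is the continuous function

$$\tilde\mu_n(x)=\mu_0(x)+\rho(x,X^n)\,[\rho(X^n,X^n)+tI]^{-1}(y_1,\ldots,y_n)^\top, \tag{1}$$

where $\rho(x,X^n)$ and $\rho(X^n,X^n)$ have entries $\rho(x-x_i)$ and $\rho(x_i-x_j)$. The rescaled prior mentioned in Section 1 has

$$\sigma^2=\tau^2\lambda^2/\tilde\lambda^2. \tag{2}$$

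This is the variance $\tau_2^2$ in the proofs of Theorems 1 and 3 of Wang et al. (2021); see in particular their Equation (19). Condition (2) specifies the law of $g$, and leaves the user free to choose any $\tau$ and $\tilde\lambda$.

### 2.2 The GPS-C Algorithm

The algorithm samples in batches, the first of which is uniform on $\mathcal X$. After each batch it clips $\tilde\mu_n$ to a fixed interval $[\underline M,\overline M]$, obtaining $\tilde\mu_n^{\rm cap}$. It also floors the fitted variance at a constant $\underline\tau^2>0$, obtaining $\tilde k_n^{\rm cap}$. The next batch is drawn independently from the density proportional to

$$\Phi\left(\frac{\tilde\mu_n^{\rm cap}(x)-\max_{\mathcal X}\tilde\mu_n^{\rm cap}}{\tilde k_n^{\rm cap}(x,x)^{1/2}}\right),$$

where $\Phi$ is the standard normal distribution function. As in the original analysis, sampling is exact. The output is a maximizer $\tilde x_n^*$ of $\tilde\mu_n$, together with the value $\tilde\mu_n(\tilde x_n^*)$.

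The displayed expression lies between $\Phi((\underline M-\overline M)/\underline\tau)$ and $1$. Hence the conditional density $\psi_i$ of $x_i$ given $\mathcal G_{i-1}$ is determined by $\mathcal F_{i-1}$ and satisfies

$$\psi_i\ge\alpha:=\Phi((\underline M-\overline M)/\underline\tau)/\nu(\mathcal X)>0\quad\text{on }\mathcal X. \tag{3}$$

We use nothing else about the sampling rule.

Adaptive sampling does not change the posterior. Given $g$, the data have density proportional to $\prod_{i\le n}\psi_i(x_i)\exp\{-(G_i-g(x_i))^2/2\lambda^2\}$. The factors $\psi_i(x_i)$ depend only on the data and cancel in Bayes' formula. The usual fixed-design formula (Rasmussen and Williams 2006, Chapter 2) therefore applies: given $\mathcal F_n$, the value $g(x)$ is normal, with mean (1) evaluated at $t=\lambda^2/\sigma^2$. Under (2) this is the user's $t$, so

$$\mathbb P\{g(x)\ge\tilde\mu_n(x)\mid\mathcal F_n\}\ge\tfrac12,\qquad \mathbb P\{g(x)\le\tilde\mu_n(x)\mid\mathcal F_n\}\ge\tfrac12. \tag{4}$$

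## 3 Global Convergence

The analysis has three steps. We compare the surrogate with an arbitrary estimator, bound the noise in a local average, and combine the two. Assumptions 1–3 and condition (2) hold throughout this section.

### 3.1 The Comparison with an Arbitrary Estimator

**Lemma 1.** *Let $\hat g(x)$ be $\mathcal F_n$-measurable for each $x\in\mathcal X$. Then, for every $\delta>0$,*

$$\mathbb P\Big\{\sup_{m\ge n}\|\tilde\mu_m-g\|>2\delta\Big\}\le 2\,\mathbb P\{\|\hat g-g\|>\delta\}.$$

*Proof.* Let $B=\{\|\hat g-g\|>\delta\}$, and let $D$ be the event that $|\tilde\mu_m(z_j)-\hat g(z_j)|>\delta$ for some $m\ge n$ and some $j$. Partition $D$ into events $D_{mj}\in\mathcal F_m$ according to the first such $m$ and, for that $m$, the first such $j$.

On $D_{mj}$, suppose that $\tilde\mu_m(z_j)>\hat g(z_j)+\delta$. Then $g(z_j)\ge\tilde\mu_m(z_j)$ forces $B$, and by (4) this has probability at least $1/2$ given $\mathcal F_m$. The case of the opposite sign is symmetric. Thus $\mathbb P(D_{mj}\cap B)\ge\mathbb P(D_{mj})/2$.

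Summing gives $\mathbb P(D\setminus B)\le\mathbb P(D\cap B)\le\mathbb P(B)$, so $\mathbb P(D\cup B)\le2\,\mathbb P(B)$. Outside $D\cup B$, the triangle inequality gives $\|\tilde\mu_m-g\|\le2\delta$ for all $m\ge n$. □

The estimator $\hat g$ appears only in the analysis, so we may choose whichever is easiest to study.

### 3.2 The Error of a Local Average

For a Borel set $A\subset\mathcal X$, let $N(A)=\sum_{i\le n}\mathbf 1_A(x_i)$ and $T(A)=\sum_{i\le n}\mathbf 1_A(x_i)\varepsilon_i$.

**Lemma 2.** *For $0<\delta\le\lambda$,*

$$\mathbb P\{|T(A)|\ge\delta N(A)\}\le2\exp\{-\alpha\nu(A)n\delta^2/4\lambda^2\}.$$

*Proof.* Let $Z_i=\exp\{\delta\lambda^{-2}(\varepsilon_i-\delta)\mathbf 1_A(x_i)\}$. By the normal moment generating function, (3), and the inequality $1-e^{-s}\ge s/2$ on $[0,1]$,

$$\mathbb E[Z_i\mid\mathcal G_{i-1}]=1-\big(1-e^{-\delta^2/2\lambda^2}\big)\int_A\psi_i\le\exp\{-\alpha\nu(A)\delta^2/4\lambda^2\}.$$

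The event $T(A)\ge\delta N(A)$ equals the event $\prod_{i\le n}Z_i\ge1$. Apply Markov's inequality to this product, and repeat with $-\varepsilon_i$ in place of $\varepsilon_i$. □

The event in Lemma 2 includes the case $N(A)=0$, so no separate count of design points is needed.

### 3.3 The Global Convergence of the GPS-C Algorithm

Let $\omega(h)=\sup\{|g_0(x)-g_0(x')|:x,x'\in\mathcal X,\ |x-x'|\le h\}$.

**Proposition 1.** *Suppose that Borel sets $A_1,\ldots,A_J\subset\mathcal X$ cover $\mathcal X$, and that each has diameter at most $h$ and volume at least $v$. Then, for $0<\delta\le\lambda$,*

$$\mathbb P\Big\{\sup_{m\ge n}\|\tilde\mu_m-g\|>4\delta\Big\}\le2\,\mathbb P\{\omega(h)>\delta\}+4J\exp\{-\alpha vn\delta^2/4\lambda^2\}. \tag{5}$$

*Proof.* Given $x$, let $A_j$ be the first set containing it. Define $\hat g(x)$ as $\mu_0(x)$ plus the average of those $y_i$, $i\le n$, for which $x_i\in A_j$. An empty average is zero. If $\omega(h)\le\delta$ and $|T(A_j)|<\delta N(A_j)$ for every $j$, then no average is empty and

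$$|\hat g(x)-g(x)|\le\omega(h)+|T(A_j)|/N(A_j)\le2\delta .$$

By Lemma 2, $\mathbb P\{\|\hat g-g\|>2\delta\}$ is thus at most half the right side of (5). Apply Lemma 1 with $2\delta$ in place of $\delta$. □

**Theorem 1.** *Under Assumptions 1–3 and (2), $\tilde\mu_n\to g$ uniformly on $\mathcal X$ almost surely.*

*Proof.* Fix $\delta\in(0,\lambda]$ and $h>0$. Finitely many sets $\mathcal X\cap\mathcal S(z,h/2)$ with $z\in\mathcal X$ cover $\mathcal X$. Each has positive volume, because the ball meets the interior of $\mathcal X$. Letting $n\to\infty$ in (5) gives

$$\mathbb P\{\limsup\nolimits_m\|\tilde\mu_m-g\|>4\delta\}\le2\,\mathbb P\{\omega(h)>\delta\}.$$

The right side vanishes as $h\to0$, since $g_0$ is uniformly continuous. Finally let $\delta\to0$. □

**Theorem 2.** *Under Assumptions 1–3 and (2), $\tilde\mu_n(\tilde x_n^*)\to g^*$ and $\operatorname{dist}(\tilde x_n^*,\mathcal X^*)\to0$ almost surely.*

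*Proof.* Since $\tilde x_n^*$ maximizes $\tilde\mu_n$,

$$|\tilde\mu_n(\tilde x_n^*)-g^*|\le\|\tilde\mu_n-g\|,\qquad 0\le g^*-g(\tilde x_n^*)\le2\|\tilde\mu_n-g\|. \tag{6}$$

By Theorem 1, both bounds vanish almost surely. Every limit point of $(\tilde x_n^*)$ then lies in $\mathcal X^*$ by continuity, and compactness completes the proof. □

## 4 Rate of Convergence

Theorem 3 of Wang et al. (2021) uses Assumption 2 and the following two assumptions. As there, $\mathcal X$ remains compact.

**Assumption 4.** Assumption 3 holds with $\mu_0$ continuously differentiable and $\rho(x-x')=\exp\{-\sum_{j=1}^d\theta_j(x_j-x_j')^2\}$, where all $\theta_j>0$.

**Assumption 5.** The set $\mathcal X$ is convex and has nonempty interior.

Let $b>2/(d+2)$ and $\kappa(n)=2/(d+2)-b\log\log n/\log n$. The theorem asserts that, for some $C_0>0$,

$$\mathbb P\left\{|\tilde\mu_n(\tilde x_n^*)-g^*|>\left(\frac{16C_0\log n}{n^{\kappa(n)}}\right)^{1/2}\right\}\to0. \tag{7}$$

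We first deduce (7) from Proposition 1, and then prove it without condition (2). Below, $c$ and $C$ denote positive deterministic constants that do not depend on $n$, $x$ or $k$ and may change from line to line.

### 4.1 The Rate of Convergence of the GPS-C Algorithm

We need the sample paths to be Lipschitz. This follows from the familiar expansion of the Gaussian kernel (Steinwart et al. 2006), which we verify in Appendix A. For $k\in\mathbb N_0^d$, put

$$\phi_k(x)=\prod_{j=1}^d e^{-\theta_jx_j^2}\frac{(\sqrt{2\theta_j}\,x_j)^{k_j}}{\sqrt{k_j!}},\qquad a_k=\|\phi_k\|,\qquad\phi=(\phi_k)_k .$$

**Lemma 3.** *Under Assumption 4, $\phi:\mathbb R^d\to\ell^2$ is infinitely differentiable, $\phi(x)^\top\phi(x')=\rho(x-x')$, and $\sum_ka_k^p<\infty$ for all $p>0$. Moreover, $g_0$ has the law of $\sigma\sum_k\xi_k\phi_k$, where the $\xi_k$ are independent standard normal variables, and it has an almost surely finite Lipschitz constant $L$ on $\mathcal X$.*

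**Theorem 3.** *Under Assumptions 2, 4 and 5 and (2),*

$$\|\tilde\mu_n-g\|=O_p(h_n),\qquad h_n=(\log n/n)^{1/(d+2)}.$$

*Consequently, (7) holds for every $C_0>0$ and every $b>2/(d+2)$.*

*Proof.* Being bounded, $\mathcal X$ is covered by $J\le Ch_n^{-d}$ sets $\mathcal X\cap\mathcal S(z,h_n/2)$ with $z\in\mathcal X$. Let $\Delta$ be the diameter of $\mathcal X$. For large $n$, convexity shows that each set contains $z+(h_n/3\Delta)(\mathcal X-z)$, and so has volume at least $ch_n^d$.

Fix $K>0$ and take $\delta=Kh_n$ in (5). Since $\omega(h_n)\le Lh_n$ and $nh_n^{d+2}=\log n$, for large $n$ we obtain

$$\mathbb P\{\|\tilde\mu_n-g\|>4Kh_n\}\le2\,\mathbb P\{L>K\}+Ch_n^{-d}n^{-cK^2},$$

with $c$ and $C$ independent of $K$. Once $cK^2\ge1$, the last term vanishes as $n\to\infty$. The first term on the right vanishes as $K\to\infty$. This proves the $O_p$ bound.

The threshold in (7) equals $4\sqrt{C_0}\,n^{-1/(d+2)}(\log n)^{(b+1)/2}$. Its ratio to $h_n$ tends to infinity, because $(b+1)/2>1/(d+2)$. Hence (6) gives (7). □

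This completes the proof of the three theorems of Wang et al. (2021). The last proof works for any Gaussian prior with Lipschitz paths. The whole argument also allows known, unequal noise variances bounded by $\lambda^2$, provided the surrogate is the corresponding posterior mean. Indeed, (4) still holds, and the equality in the proof of Lemma 2 becomes an inequality.

### 4.2 The Rate of Convergence under an Arbitrary Prior Scale

If (2) fails, for instance when $\sigma=\tau$ and $\tilde\lambda\ne\lambda$, the surrogate is no longer a posterior median. We then treat it as a ridge regression on the features $\phi_k$. This subsection uses only (1), (3), (6) and Lemma 3.

Its ingredients are the recursion of Lai and Wei (1982), the log-determinant bound used by Srinivas et al. (2010) and Abbasi-Yadkori et al. (2011), and an interpolation inequality of Gagliardo–Nirenberg type. Kim et al. (2026) also use such an inequality to bound the variance. We prove each ingredient in the form needed.

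On $\ell^2$, define

$$V_n=tI+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top,\qquad q_n(x)=\phi(x)^\top V_n^{-1}\phi(x).$$

The operators $V_n^{-1}$ decrease with $n$. Since $|\phi(x)|=1$, we have $1/(t+n)\le q_n\le1/t$. The following lemma is proved in Appendix A.

**Lemma 4.** *Under Assumptions 4 and 5, for every $p\in(0,1)$,*

$$\sum_{i\le n}q_{i-1}(x_i)\le Cn^p\qquad\text{and}\qquad\mathbb E\|q_n\|\le Cn^{2p-1}.$$

**Theorem 4.** *Suppose that Assumptions 4 and 5 hold with any $\sigma>0$. Suppose that, given $\mathcal G_{i-1}$ and $x_i$, each $\varepsilon_i$ has mean zero and variance at most $\lambda^2$. Then, for every $\eta>0$,*

$$\mathbb E\|\tilde\mu_n-g\|\le Cn^{-1/2+\eta}.$$

*In particular, the conclusions of Theorem 3 hold without (2).*

*Proof.* By Lemma 3 we may take $g_0=\sigma\sum_k\xi_k\phi_k$. Fix $p\in(0,1)$ and $x\in\mathcal X$, and put

$$w_i=\phi(x_i)^\top V_n^{-1}\phi(x),\qquad\beta=tV_n^{-1}\phi(x),\qquad U_n=\sum_{i\le n}\varepsilon_i\phi(x_i).$$

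The definition of $V_n$ gives

$$\beta=\phi(x)-\sum_iw_i\phi(x_i),\qquad |\beta|^2/t+|w|^2=q_n(x). \tag{8}$$

Taking inner products of the first identity with each $\phi(x_j)$ shows that $[\rho(X^n,X^n)+tI]w=\rho(x,X^n)^\top$. Thus (1) reads $\tilde\mu_n(x)=\mu_0(x)+\sum_iw_iy_i$, and

$$\tilde\mu_n(x)-g(x)=\phi(x)^\top V_n^{-1}U_n-\sigma\sum_k\xi_k\beta_k. \tag{9}$$

The first term is at most $\sqrt{q_n(x)Q_n}$ in absolute value, where $Q_n=U_n^\top V_n^{-1}U_n$. When we expand $U_i=U_{i-1}+\varepsilon_i\phi(x_i)$ in $Q_i$, the cross term has conditional mean zero. Since $V_i^{-1}\preceq V_{i-1}^{-1}$,

$$\mathbb E[Q_i\mid\mathcal G_{i-1},x_i]\le Q_{i-1}+\lambda^2q_{i-1}(x_i).$$

Lemma 4 then yields $\mathbb EQ_n\le Cn^p$.

For the second term, (8) and $nq_n(x)\ge1/(t+1)$ give two bounds:

$$|\beta_k|\le\sqrt{tq_n(x)},\qquad|\beta_k|\le a_k\big(1+\sqrt{nq_n(x)}\big)\le Ca_k\sqrt{nq_n(x)}.$$

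Their geometric mean with weights $1-p$ and $p$ gives $|\beta_k|\le Cn^{p/2}a_k^p\sqrt{q_n(x)}$. Therefore (9) implies

$$\|\tilde\mu_n-g\|\le\|q_n\|^{1/2}\Big(Q_n^{1/2}+Cn^{p/2}\sum_k|\xi_k|a_k^p\Big).$$

By Minkowski's inequality, the last sum has second moment at most $(\sum_ka_k^p)^2<\infty$. The Cauchy–Schwarz inequality and Lemma 4 now give $\mathbb E\|\tilde\mu_n-g\|\le Cn^{-1/2+3p/2}$, and $p$ may be taken arbitrarily small. For the final assertion, note that $n^{-1/2+\eta}=o(h_n)$ when $\eta<1/6$, and apply Markov's inequality. □

## 5 Conclusions

The convergence and the rate of GPS-C both follow from inequality (5), which says that the surrogate inherits the accuracy of a local average. The algorithm enters only through the lower bound on its sampling densities.

For the Gaussian correlation function, Theorem 4 removes the matching of scales and allows unknown, heteroscedastic, non-normal noise. It also gives a faster rate, whose exponent does not depend on the dimension. We do not know whether Theorem 1 holds without (2) for every correlation function allowed by Assumption 3.

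## Appendix A

### Proof of Lemma 3

The inner product formula is the exponential series for each factor $e^{2\theta_jx_jx_j'}$. Write $\phi_k(x)=e^{-\sum_j\theta_jx_j^2}c_kx^k$. By the ratio test, for all $R,p>0$,

$$\sum_k\big(c_kR^{k_1+\cdots+k_d}\big)^p=\prod_{j=1}^d\sum_{l\ge0}\left(\frac{(\sqrt{2\theta_j}R)^l}{\sqrt{l!}}\right)^p<\infty .$$

This gives $\sum_ka_k^p<\infty$. With $p=1$, it shows that the $\ell^2$-valued power series $(c_kx^k)_k$ converges absolutely everywhere, so $\phi$ is smooth.

It also shows that $\mathbb E\sum_k|\xi_k|c_kR^{k_1+\cdots+k_d}<\infty$ for every integer $R$. Hence the power series $\sum_k\xi_kc_kx^k$ almost surely converges absolutely everywhere. The process $\sigma\sum_k\xi_k\phi_k$ is therefore smooth on $\mathbb R^d$, and so Lipschitz on bounded sets. It is centered Gaussian with covariance $\sigma^2\rho$, so it has the same law as $g_0$ on the continuous functions on $\mathcal X$. □

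### Proof of Lemma 4

First restrict $\phi$ to finitely many coordinates. Then $\det V_i=(1+q_{i-1}(x_i))\det V_{i-1}$. Hadamard's inequality and $\log(1+s)\le s^p/p$ give

$$\sum_{i\le n}\log(1+q_{i-1}(x_i))=\log\det(V_n/t)\le\sum_k\log(1+na_k^2/t)\le\frac{n^p}{p\,t^p}\sum_ka_k^{2p}.$$

The truncated features converge in $\ell^2$, so the bound between the outer terms holds for the full $\phi$. The first claim follows, since $s\le(1+1/t)\log(1+s)$ on $[0,1/t]$.

By (3) and monotonicity, $\mathbb E\,q_{i-1}(x_i)\ge\alpha\,\mathbb E\int_{\mathcal X}q_n$ for each $i\le n$. Summing over $i$ gives

$$\mathbb E\int_{\mathcal X}q_n\le Cn^{p-1}. \tag{10}$$

It remains to pass from the integral to the maximum. Put $h=n^{-p/d}$, and fix an integer $m\ge d/(2p)$ and a point $x\in\mathcal X$. Let $e$ be the unit vector in the direction of $V_n^{-1/2}\phi(x)$, and let $u(y)=e^\top V_n^{-1/2}\phi(y)$. Then $u^2\le q_n$, with equality at $x$.

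Since $V_n\succeq tI$ and $\phi$ is smooth, the derivatives of $u$ of order $m$ are bounded on $\mathcal X$ by a constant $C$. By convexity, $x+h(y-x)\in\mathcal X$ for all $y\in\mathcal X$. Taylor's theorem therefore gives a polynomial $P$ of degree less than $m$ with $P(x)=u(x)$ and

$$|P(y)-u(x+h(y-x))|\le Ch^m,\qquad y\in\mathcal X.$$

Because $\mathcal X$ has nonempty interior, the uniform and $L^2(\mathcal X)$ norms are equivalent on the finite-dimensional space of such polynomials. A change of variables now yields

$$q_n(x)=P(x)^2\le C\int_{\mathcal X}P^2\le Ch^{-d}\int_{\mathcal X}u^2+Ch^{2m}\le Cn^p\int_{\mathcal X}q_n+\frac Cn .$$

Take the maximum over $x$, take expectations, and apply (10). □
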